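# Deterministic Post-Processing for Equal Opportunity in Multi-Class Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal post-processing for parity of true positive rates (TPRs) has relied on randomized predictions. We show that, with three or more classes and continuously distributed scores, randomization is unnecessary. Rescaling each class probability, adding an offset and predicting the largest value attains the utility of the best randomized fair classifier exactly. This fails for two classes, and we determine which related fairness criteria admit optimal classifiers with convex decision regions. The deterministic rule can be learned by linear programming from $O(\ln(mk)/(p\varepsilon^2)+k/(p\varepsilon))$ unlabeled examples, for $m$ groups, $k$ classes and smallest group–class probability $p$. The earlier bound for a randomized rule was $O(k\ln(mk)/(p^2\varepsilon^2))$. For small $\varepsilon$ we prove a matching lower bound, which also holds for randomized classifiers.

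## 1 Introduction

A classifier that matches people to occupations or to tiers of credit should recognize a qualification equally often in every demographic group. For a class label $Y\in[k]$ and a group $A\in[m]$, this asks that

$$\mathrm{TPR}_a(\hat Y)_y:=\mathbb P(\hat Y=y\mid Y=y,A=a)$$

not depend on $a$. The criterion is called TPR parity, or multi-class equal opportunity. For $k=2$ it is equalized odds [11].

When one group is easier to classify than another, the common TPR vector can lie strictly inside the region attainable on the easier group. Post-processing methods reach such points by randomizing [2, 11, 16]. Two people with the same features and the same group may then receive different decisions, and an audit cannot reproduce a decision from its inputs. In this paper we remove the randomization for all $k\ge3$, with no loss of utility and with $k$ real parameters per group.

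**Organization.** Section 2 fixes notation. Section 3 proves the representation theorem and identifies its limits. Section 4 gives the finite-sample algorithm with upper and lower bounds. The longer proofs are in the appendices.

### 1.1 Summary of Results

Our starting point is Theorem 1.1 of [2]. Under a continuity assumption, it represents the optimal fair classifier on group $a$ as a mixture. With probability $1-\beta_a$ it predicts the *tilting* $\arg\max_y(\lambda_a)_yf_a^*(x)_y$ of the Bayes score $f_a^*$. With probability $\beta_a$ it draws a label from a distribution $q_a$. We show that $q_a$ can be moved inside the argmax.

**Theorem 1.1.** *Let $k\ge3$, let the Bayes score satisfy Assumption 2.2, and let each of $q_1,\dots,q_m\in\mathbb R^k$ have distinct entries. For every $\alpha\in[0,1]$ there are $\lambda_a\in\mathbb R^k$, $\beta_a\in\{0,1\}$ and nonempty $S_a\subseteq[k]$ such that the deterministic classifier*

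$$(x,a)\mapsto\arg\max_{y\in S_a}\ \big\{(\lambda_a)_y\,f_a^*(x)_y+\beta_a(q_a)_y\big\}\tag{1}$$

*maximizes utility among all randomized classifiers with TPR disparity at most $\alpha$. The argmax is almost surely unique.*

Assumption 2.2 is weaker than the continuity assumption of [2], and exact parity ($\alpha=0$) is included. Giving the labels outside $S_a$ a sufficiently negative offset turns (1) into an ordinary linear classifier on the scores.

Theorem 3.3 shows that the condition $k\ge3$ is sharp, as part of a general dichotomy.

| Criterion | An optimal classifier with convex decision regions always exists |
|---|---|
| Parity of TPRs | if and only if $k\ge3$ |
| Parity of TPRs and one-vs-rest false positive rates | if and only if $k\ge4$ |
| Equalized odds (the whole confusion matrix) | for no $k\ge2$ |

We also improve the finite-sample guarantee. Put $L=\ln(mk/\delta)$, where $\delta$ is the failure probability. From $n$ samples, the estimation errors are as follows.

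| Result | Classifier | Estimation error |
|---|---|---|
| [2, Theorem 4.2] | randomized | $O\big(\sqrt{kL/(np^2)}+k/(np)\big)$ |
| Theorem 4.1 | deterministic | $O\big(\sqrt{L/(np)}+k/(np)\big)$ |

The leading term improves by a factor $\sqrt{k/p}\ge k\sqrt m$. Theorem 4.2 shows that for constant $\delta$ it is optimal, including the logarithm.

### 1.2 Related Work

**Fair Post-Processing.** We follow the two-step plan of [2, 11]: choose target TPRs, then realize them on each group. For demographic parity, deterministic rules with offsets are known to be optimal under continuity [8, 15]. Later frameworks that cover equal opportunity still randomize. Xian and Zhao [16] obtain a linear rule under a uniqueness assumption. They remark that it can fail for attribute-aware equal opportunity, and they restore it by adding noise at prediction time. For positive tolerances, Zhang et al. [17] show that an optimal classifier mixes over an argmax set, and they learn a softmax approximation to it. Chzhen et al. [5] learn randomized softmax rules for general linear constraints under Slater's condition.

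**Purification and Partitions.** Dvoretzky, Wald and Wolfowitz [9] show that on an atomless space some deterministic rule matches any randomized one, but give it no finite description. Cotter et al. [6] derandomize approximately by hashing. The duality we use goes back to the generalized Neyman–Pearson lemma [7], and was developed for partitions with prescribed integrals by Wolansky [14] and Gover and Wolansky [10]. What we add is that constant offsets break all ties once $k\ge3$, that one rule of this form covers boundary targets as well, and the dichotomy above.

**Learning Dual Prices.** Estimating multipliers from a sampled linear program, and counting ties by general position, are familiar from online allocation [1]. A uniform convergence argument over all multipliers costs a factor $\sqrt k$. We avoid it by resampling the points inside one decision region.

## 2 Preliminaries

A problem is a distribution of $(X,A,Y)$ on $\mathcal X\times[m]\times[k]$. Write $p_{ay}=\mathbb P(A=a,Y=y)$, and assume $p:=\min_{a,y}p_{ay}>0$. A score function consists of maps $f_a:\mathcal X\to\Delta_k$ into the probability simplex. The Bayes score is $f_a^*(x)_y=\mathbb P(Y=y\mid X=x,A=a)$. Classifiers see $(x,a)$ and may be randomized. Ties in an argmax go to the smallest index.

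**Definition 2.1.** Fix $v\in\mathbb R^k$. The disparity and utility of a classifier $h$ are

$$\Delta_{\mathrm{TPR}}(h)=\max_{a,a'}\|\mathrm{TPR}_a(h)-\mathrm{TPR}_{a'}(h)\|_\infty,\qquad \mathcal U(h)=\sum_{a,y}v_yp_{ay}\mathrm{TPR}_a(h)_y.$$

We call $h$ *$\alpha$-fair* if $\Delta_{\mathrm{TPR}}(h)\le\alpha$. Accuracy is the case $v=\mathbf 1$.

Call a measure on $\Delta_k$ *diffuse* if $\{s:w\cdot s=0\}$ is null for every nonzero $w\in\mathbb R^k$. Every measure with a Lebesgue density is diffuse. Under a diffuse measure, all coordinates of $s$ are positive almost everywhere.

**Assumption 2.2.** For each $a$, the law of $f_a(X)$ given $A=a$ is diffuse.

A *post-processing map* is a measurable $\pi:\Delta_k\to\Delta_k$, where $\pi_y(s)$ is the probability of predicting $y$ at score $s$. For a finite measure $\nu$ with $\int s_y\,d\nu>0$ for all $y$, set

$$T_\nu(\pi)_y=\frac{\int s_y\pi_y(s)\,d\nu}{\int s_y\,d\nu},\qquad D(\nu)=\{T_\nu(\pi):\pi\text{ a post-processing map}\}.$$

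The maps form a convex, weak-\* compact subset of $L^\infty(\nu)^k$. Hence $D(\nu)$ is convex and compact, and all maxima over maps below are attained.

Suppose that $\nu$ is the law of the Bayes score on a group. Averaging a classifier conditionally on the score preserves its confusion matrix. So $D(\nu)$ is exactly the set of TPR vectors attainable on that group.

## 3 TPR Parity via Deterministic Post-Processing

### 3.1 Deriving a Deterministic Classifier From the Bayes Score

The third class enters through the following observation.

**Lemma 3.1.** *Let $k\ge3$, let $\nu$ be diffuse, and let $q$ have distinct entries. For every $\lambda\in\mathbb R^k$ and $y\ne j$, the set $\{s:\lambda_ys_y+q_y=\lambda_js_j+q_j\}$ is $\nu$-null.*

*Proof.* On the simplex the equation reads $w\cdot s=0$, with $w=\lambda_ye_y-\lambda_je_j+(q_y-q_j)\mathbf 1$. Every coordinate of $w$ other than $y$ and $j$ is nonzero. ∎

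We therefore use $q$ as a secondary objective, to select among the classifiers that have the desired TPRs.

**Theorem 3.2.** *Let $k\ge3$, let $\nu$ be a diffuse probability measure, let $q$ have distinct entries, and let $t\in D(\nu)$. Suppose that $\pi$ maximizes $\int q\cdot\pi\,d\nu$ subject to $T_\nu(\pi)=t$. Then there are $S\subseteq[k]$, $\lambda\in\mathbb R^k$ and $\beta\in\{0,1\}$ such that, almost everywhere, $\lambda_ys_y+\beta q_y$ has a unique maximizer over $y\in S$, and $\pi(s)$ is the point mass at it.*

*Proof.* Put $M_y=\int s_y\,d\nu$, and let $S=\{y:\int\pi_y\,d\nu>0\}$ be the set of labels that $\pi$ uses. Let $D_S\subseteq\mathbb R^S$ be the convex set of TPR vectors of maps that use only labels in $S$. It contains the restriction $t_S$.

*Case 1: $t_S$ is an interior point of $D_S$.* For $u\in D_S$, let $Q(u)$ be the maximum of $\int q\cdot\pi'\,d\nu$ over maps $\pi'$ with labels in $S$ and TPR vector $u$. The function $Q$ is finite and concave, so it has a supergradient at $t_S$. Write it as $(-\lambda_yM_y)_{y\in S}$. For every such $\pi'$ and $u$,

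$$\int\sum_{y\in S}(\lambda_ys_y+q_y)\pi'_y\,d\nu\le Q(u)+\sum_{y\in S}\lambda_yM_yu_y\le Q(t_S)+\sum_{y\in S}\lambda_yM_yt_y.$$

Equality holds throughout for $\pi'=\pi$. Thus $\pi$ maximizes the left side over all maps with labels in $S$, and so it is almost everywhere supported on the pointwise maximizers. By Lemma 3.1 there is almost everywhere only one. Take $\beta=1$.

*Case 2: $t_S$ is not an interior point.* Then $D_S$ has a supporting hyperplane at $t_S$, with nonzero normal $(\lambda_yM_y)_{y\in S}$. So $\pi$ is almost everywhere supported on the maximizers of $\lambda_ys_y$ over $S$. Every label in $S$ is used with positive probability, and every $s_y$ is almost everywhere positive. Hence the numbers $\operatorname{sign}\lambda_y$, $y\in S$, are all equal, and therefore all nonzero. Ties lie on the null sets $\{\lambda_ys_y=\lambda_js_j\}$. Take $\beta=0$. ∎

*Proof of Theorem 1.1.* Let $\nu_a$ be the law of the Bayes score on group $a$. The set of tuples $t_a\in D(\nu_a)$ with $\|t_a-t_{a'}\|_\infty\le\alpha$ is compact. It is nonempty because constant classifiers are fair. Choose a tuple of maximum utility and apply Theorem 3.2 to each $t_a$. ∎

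The proof also gives $q_a$ a meaning. If its entries measure how desirable the outcomes are, then (1) gives group $a$ the most desirable average outcome compatible with its target TPRs.

### 3.2 Criteria That Admit Convex Decision Regions

Let $V_1,\dots,V_k\subseteq\mathbb R^k$ be subspaces with $e_y\in V_y$. The *$V$-statistics* of a classifier on group $a$ are the numbers

$$\mathbb E\big[w_Y\mathbb 1[\hat Y=y]\mid A=a\big],\qquad y\in[k],\ w\in V_y.$$

They determine the TPRs, and hence the utility. Call a classifier *convex* if on each group it is a deterministic function of the Bayes score whose decision regions are convex subsets of $\Delta_k$. Every linear rule on the scores is convex.

**Theorem 3.3.** *Let $k\ge2$, and consider problems whose Bayes score satisfies Assumption 2.2.*

1. *If $V_y+V_j\ne\mathbb R^k$ for all $y\ne j$, then every classifier has the same $V$-statistics as some convex classifier.*
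2. *Otherwise, there is a problem with two groups and equal base rates on which no convex classifier maximizes accuracy subject to equal $V$-statistics across the groups.*

The proof is in Appendix A. The three rows of the first table follow by taking $V_y=\operatorname{span}(e_y)$, $V_y=\operatorname{span}(e_y,\mathbf 1)$ and $V_y=\mathbb R^k$. The second choice also preserves selection rates and precisions. For $k\ge4$, any combination of constraints on these quantities can therefore be met by a convex classifier at no extra cost.

## 4 Finite-Sample Algorithm and Guarantees

We are now given a fixed score $f$, which need not be Bayes optimal, and $n$ i.i.d. copies of $(X,A)$. Fix $\delta\in(0,1/2]$ and vectors $q_a$ with distinct entries, and put $L=\ln(mk/\delta)$.

### 4.1 Algorithm

**Step 1** (Choosing the Target TPRs). Use the first $n_1=\lfloor n/2\rfloor$ examples. Let $\hat\nu_a$ put mass $1/n_1$ on the score of each of them that belongs to group $a$. Put $\hat p_{ay}=\int s_y\,d\hat\nu_a$ and $\hat p=\min_{a,y}\hat p_{ay}$. As in [2], solve the linear program

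$$(\hat t_a)_a\in\arg\max\Big\{\sum_{a,y}v_y\hat p_{ay}t_{ay}\ :\ t_a\in D(\hat\nu_a),\ \|t_a-t_{a'}\|_\infty\le\alpha\Big\}.$$

**Step 2** (Fitting the Weights). Let $N=n/4$, and take a $\mathrm{Poisson}(N)$ number of the remaining examples. Let $\Pi_a$ be the set of scores of those in group $a$. For a sufficiently large universal constant $C_0$, put

$$\tau^0_{ay}=N\hat p_{ay}\hat t_{ay},\qquad B_{ay}=C_0N\hat p_{ay}\Big(\sqrt{\frac{L}{n\hat p}}+\frac{k}{n\hat p}\Big).$$

Draw each $\tau_{ay}$ independently and uniformly from $[\tau^0_{ay}-B_{ay},\tau^0_{ay}+B_{ay}]$. Then solve

$$\hat\lambda_a\in\arg\min_{\lambda\in\mathbb R^k}\ \sum_{s\in\Pi_a}\max_y\{\lambda_ys_y+(q_a)_y\}+2\sum_yB_{ay}|\lambda_y|-\tau_a\cdot\lambda,\tag{2}$$

and return

$$\hat h(x,a)=\arg\max_y\ \{(\hat\lambda_a)_yf_a(x)_y+(q_a)_y\}.$$

If $\hat p=0$, the examples run out, or (2) is unbounded, return a constant classifier.

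Problem (2) is the dual of an empirical version of the selection problem in Theorem 3.2. In total the algorithm solves $m+1$ linear programs of polynomial size. It uses random bits only during training.

### 4.2 Sample Complexity

As in [2], we compare $f$ with a calibrated *reference score* $\bar f$, meaning one for which

$$\mathbb P\big(Y=y\mid \bar f_A(X),f_A(X),A\big)=\bar f_A(X)_y.$$

The Bayes score always qualifies, and so does $f$ itself if it is calibrated on each group. Let $\bar{\mathcal U}$ be the best utility of an $\alpha$-fair randomized post-processing of $\bar f$. Define

$$\eta=\max_{a,y}\frac{\mathbb E\big[|\bar f_a(X)_y-f_a(X)_y|\,\mathbb 1[A=a]\big]}{p_{ay}},\qquad r=\sqrt{\frac L{np}}+\frac k{np}.$$

**Theorem 4.1.** *Let $k\ge3$, let $f$ satisfy Assumption 2.2, and let $\bar f$ be a reference score. With probability at least $1-\delta$,*

$$\Delta_{\mathrm{TPR}}(\hat h)\le\alpha+C(\eta+r),\qquad|\mathcal U(\hat h)-\bar{\mathcal U}|\le C\|v\|_\infty(\eta+r),$$

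*where $C$ is a universal constant.*

The bound involves no margin condition, density bound or norm of the multipliers. For the Bayes score $\eta=0$, so $O(L/(p\varepsilon^2)+k/(p\varepsilon))$ examples give error $\varepsilon$.

**Theorem 4.2.** *There is a universal $c>0$ with the following property. Let $m\ge2$, $k\ge3$, $0<p\le1/(2mk)$, $0<\varepsilon\le c$ and $n\le c\ln(mk)/(p\varepsilon^2)$. Consider any algorithm that receives the Bayes score and $n$ labeled examples and returns a possibly randomized classifier $h$. There is a problem satisfying Assumption 2.2, with all $p_{ay}\ge p$, on which with probability at least $1/6$ either $\Delta_{\mathrm{TPR}}(h)>\varepsilon$, or the accuracy of $h$ is more than $\varepsilon$ below that of the best $0$-fair classifier.*

Thus, for $\varepsilon\le\min\{c,\ln(mk)/k\}$, the minimax sample complexity at confidence $9/10$ is $\Theta(\ln(mk)/(p\varepsilon^2))$, and a deterministic linear rule attains it. Both theorems are proved in Appendix B.

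## 5 Conclusions and Limitations

With at least three classes, optimal equal opportunity is achieved by rescaling and shifting the scores, and this rule can be learned at the optimal leading rate.

Some continuity is necessary, since a deterministic rule cannot split an atom. The weights may be negative, so a larger score for a class need not make its prediction more likely. We do not know whether the term $k/(np)$ is necessary for linear rules. The results are theoretical, and we have not evaluated the algorithm empirically.

## A Omitted Proofs for Section 3.2

*Proof of Theorem 3.3, part 1.* We work on one group. For a finite diffuse measure $\nu$ and a map $\pi$ with labels in $S$, put

$$\Phi(\pi)=\Big(\operatorname{proj}_{V_y}\int s\,\pi_y(s)\,d\nu\Big)_{y\in S}.$$

We show by induction on $|S|$ that some partition of $\Delta_k$ into convex, possibly empty, sets indexed by $S$ has the same value of $\Phi$. The case $|S|=1$ is trivial. Let $K$ be the convex set of values of $\Phi$ over maps with labels in $S$.

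Suppose first that $\Phi(\pi)$ is in the relative interior of $K$. Choose $c_y\in\mathbb R^k$ with $c_y-c_j\notin V_y+V_j$ for all $y\ne j$. This is possible because it excludes only finitely many proper subspaces. Let $\pi'$ maximize $\sum_y\int(c_y\cdot s)\pi'_y\,d\nu$ subject to $\Phi(\pi')=\Phi(\pi)$. As in Case 1 of Theorem 3.2, a supergradient of the value function gives $w_y\in V_y$ such that $\pi'$ is almost everywhere supported on the maximizers of $(w_y+c_y)\cdot s$. The vectors $w_y+c_y$ are distinct. So $\pi'$ agrees almost everywhere with a linear rule, whose regions are convex.

Otherwise, some linear functional that is not constant on $K$ is maximized at $\Phi(\pi)$. Represent it by $(w_y)_{y\in S}$ with $w_y\in V_y$. The $w_y$ are not all equal, since the functional would then be constant. Divide $S$ into blocks of labels that share a vector. Let $C_B$ be the convex set on which block $B$ maximizes $w_y\cdot s$, with ties going to the first block. Ties between blocks are null, so almost everywhere on $C_B$ the map $\pi$ uses only labels in $B$. Apply the induction hypothesis to $\nu|_{C_B}$ and $B$, and intersect the resulting regions with $C_B$. ∎

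*Proof of Theorem 3.3, part 2.* Assume $V_1+V_2=\mathbb R^k$. Let $\nu$ be uniform on

$$\{s\in\Delta_k:\min(s_1,s_2)>s_j\text{ for all }j\ge3\},$$

and let $\bar s$ be its mean. In both groups the input is $s\sim\nu$. The Bayes score is $s$ on group 1 and $(s+\bar s)/2$ on group 2. Both groups have base rates $\bar s$.

On group 2, the rule $g(s)=\arg\max_ys_y$ is the almost surely unique maximizer of accuracy. It predicts each of the labels 1 and 2 with probability $1/2$. On group 1, the map

$$\pi_y(s)=\tfrac12\mathbb 1[g(s)=y]+\tfrac14,\qquad y\in\{1,2\},$$

has the same confusion matrix as $g$ has on group 2. Equal $V$-statistics force equal accuracies. Hence every optimal fair classifier is $g$ on group 2 and has the $V$-statistics of $\pi$ on group 1.

Suppose that convex regions $C_1,\dots,C_k$ achieve these statistics on group 1. For $j\ge3$ we have $\int_{C_j}s_j\,d\nu=0$, so $\nu(C_j)=0$. Therefore

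$$d:=\int s\,(\mathbb 1_{C_1}-\pi_1)\,d\nu=-\int s\,(\mathbb 1_{C_2}-\pi_2)\,d\nu.$$

This vector is orthogonal to both $V_1$ and $V_2$, so $d=0$. But $C_1$ and $C_2$ are disjoint, nonempty and convex. Thus some $w\ne0$ has $w\cdot s\ge0$ on $C_1$ and $w\cdot s\le0$ on $C_2$. Since $\pi_1\in[1/4,3/4]$,

$$w\cdot d\ge\tfrac14\int|w\cdot s|\,d\nu>0,$$

a contradiction. ∎

**Remark A.1.** For TPR parity and $k\ge3$, the same example shows that the offsets in (1) cannot be dropped. A tilting that uses both labels 1 and 2 separates them by $w=\lambda_1e_1-\lambda_2e_2\ne0$. Matching the TPRs forces $d_1=d_2=0$, which again contradicts $w\cdot d>0$. Moreover, a lottery with $q_3>0$ must have weight zero here, because the optimal TPR of class 3 is zero. So, with ties broken in a fixed order, the mixture representation of [2] needs a restriction on $q$ when some optimal TPRs vanish. Theorem 1.1 covers this case.

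## B Omitted Proofs for Section 4

### B.1 Estimating the Target TPRs

For measures $\nu_1,\dots,\nu_m$ whose masses sum to one, let $\mathrm{OPT}(\alpha)$ be the maximum of $\sum_{a,y}v_yt_{ay}\int s_y\,d\nu_a$ over $t_a\in D(\nu_a)$ with $\|t_a-t_{a'}\|_\infty\le\alpha$. The next lemma does not require diffuseness.

**Lemma B.1.** *For all $\alpha,\gamma\ge0$, we have $\mathrm{OPT}(\alpha+\gamma)\le\mathrm{OPT}(\alpha)+\gamma\|v\|_\infty$.*

*Proof.* Put $M_y=\int s_y\,d\nu$. The support function of $D(\nu)$ is

$$H(w)=\int\max_y(w_ys_y/M_y)\,d\nu\ \ge\ \max_yw_y.$$

Let $t\in D(\nu)$ and $u\ge0$. We claim that $u\in D(\nu)$ if both of the following hold:

- (i) $u\le t$ or $\sum_yu_y\le1$;
- (ii) $u\ge t$ or $\sum_yu_y\ge1$.

If $\max_yw_y\ge0$, then $H(w)=H(w^+)$, and (i) gives $w\cdot u\le w^+\cdot u\le H(w^+)$. If $\max_yw_y<0$, then (ii) gives $w\cdot u\le\max\{w\cdot t,\max_yw_y\}\le H(w)$. This proves the claim.

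Now take a tuple $(t_a)$ that is feasible at tolerance $\gamma$, with coordinatewise minimum $t^-$ and maximum $t^+$. Let $u$ be a point of the segment $[t^-,t^+]$ whose coordinate sum is closest to 1. If that sum exceeds 1 then $u=t^-$, and if it is below 1 then $u=t^+$. By the claim, $u$ lies in every $D(\nu_a)$. Also $\|u-t_a\|_\infty\le\gamma$. This proves the lemma for $\alpha=0$. The general case follows because $\mathrm{OPT}$ is concave. ∎

Let $\tilde\nu_a=\mathbb P(f_a(X)\in\cdot\,,A=a)$ and $\tilde p_{ay}=\int s_y\,d\tilde\nu_a$, so that $|\tilde p_{ay}/p_{ay}-1|\le\eta$. Write $d_H$ for Hausdorff distance in the $\ell_\infty$ norm.

**Lemma B.2.** *If $\eta+r\le1/2$, then with probability at least $1-\delta/2$, for all $a$ and $y$,*

$$|\hat p_{ay}/\tilde p_{ay}-1|=O(r),\qquad d_H\big(D(\hat\nu_a),D(\tilde\nu_a)\big)=O(r),$$

*the second bound holding whenever $\hat p>0$.*

*Proof.* We use two published inequalities. Here the $\sigma$'s are independent uniform signs, and $P_n$ and $P$ are the empirical and population means.

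- *Vector contraction* [13]. If $\phi:\mathbb R^k\to\mathbb R$ is 1-Lipschitz in the Euclidean norm, then for any class of $\mathbb R^k$-valued functions $F$,
$$\mathbb E\sup_F\sum_i\sigma_i\phi(F(z_i))\le\sqrt2\,\mathbb E\sup_F\sum_{i,y}\sigma_{iy}F(z_i)_y.$$
- *Bousquet's inequality* [4]. For a separable class of functions $g$ with $|g|\le b$ and $Pg^2\le V$, the variable $Z=\sup_g(P_n-P)g$ satisfies $Z\le2\mathbb EZ+O(\sqrt{Vx/n}+bx/n)$ with probability at least $1-e^{-x}$.

Fix $a$, and let $\ell_y=f_a(X)_y\mathbb 1[A=a]/\tilde p_{ay}$. Then $0\le\ell_y\le2/p$, $\mathbb E\ell_y=1$ and $\mathbb E\ell_y^2\le2/p$. Bernstein's inequality [3] and a union bound give the first claim.

Put $g_w=\max_yw_y\ell_y$. The support function of $D(\tilde\nu_a)$ is $Pg_w$. The support function of $D(\hat\nu_a)$, after coordinate $y$ is multiplied by $\hat p_{ay}/\tilde p_{ay}$, is $P_{n_1}g_w$. This rescaling moves points by $O(r)$. So it suffices to bound $\sup_{\|w\|_1\le1}|(P_{n_1}-P)g_w|$.

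By symmetrization and vector contraction with $\phi=\max$, each of the two one-sided suprema has expectation at most

$$\frac{2\sqrt2}{n_1}\,\mathbb E\max_y\Big|\sum_{i\le n_1}\sigma_{iy}\ell_{iy}\Big|=O\Big(\sqrt{\frac{\ln k}{np}}+\frac{\ln k}{np}\Big).$$

The last step is again Bernstein's inequality. For $\|w\|_1\le1$ we have $|g_w|\le2/p$ and $Pg_w^2\le\sum_y|w_y|\mathbb E\ell_y^2\le2/p$. Apply Bousquet's inequality with $x=O(L)$ and take a union bound over the groups. ∎

### B.2 Fitting the Weights

Let $\Pi$ be a Poisson process on $\Delta_k$ with finite diffuse intensity $\nu$, and put $M_y=\int s_y\,d\nu$. The restrictions of $\Pi$ to disjoint sets are independent. The multivariate Mecke equation [12, Theorem 4.4] states that, for measurable $H\ge0$,

$$\mathbb E\sum_{I\subseteq\Pi}H(I,\Pi\setminus I)=\sum_{j\ge0}\frac1{j!}\int\mathbb E\,H(\{s^1,\dots,s^j\},\Pi)\,d\nu^{\otimes j}.$$

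If $0\le g(s)\le s_y$, Bernstein's inequality for Poisson sums bounds the probability that $\sum_{s\in\Pi}g(s)$ deviates from its mean by at least $z$ by $2\exp(-z^2/(2M_y+2z/3))$. Hence, if $x\ge2$ and

$$B_y\ge\max\{2\sqrt{M_yx},\,2x,\,k\},\tag{3}$$

then

$$\mathbb P\Big(\Big|\sum_{s\in\Pi}g(s)-\int g\,d\nu\Big|\ge uB_y\Big)\le2e^{-ux}\qquad\text{for all }u\ge1.\tag{4}$$

The next lemma is the main step. Apart from the term $k$ in (3), the fitted regions generalize as well as regions fixed in advance.

**Lemma B.3.** *Let $k\ge3$, let $q$ have distinct entries, and fix $\tau^0\in\mathbb R^k$, $x\ge2$ and numbers $B_j$ satisfying (3). Let the $\tau_j$ be uniform on $[\tau^0_j-B_j,\tau^0_j+B_j]$, independently of each other and of $\Pi$. Put*

$$G(\lambda)=\sum_{s\in\Pi}\max_j(\lambda_js_j+q_j)+2\sum_jB_j|\lambda_j|.$$

*Fix $y$. Let $C(\lambda)$ be the set of $s$ at which $y$ is the unique maximizer of $\lambda_js_j+q_j$, and let $z(\lambda)=\int_{C(\lambda)}s_y\,d\nu$. The probability that $G(\lambda)-\tau\cdot\lambda$ has a minimizer with $|z(\lambda)-\tau_y^0|>10B_y$ is at most $220e^{-x}$.*

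*Proof.* Write $B=B_y$, $d(\lambda)=|z(\lambda)-\tau^0_y|/B$ and $Z(\lambda)=\sum_{s\in\Pi\cap C(\lambda)}s_y$. Call $s$ *tied* at $\lambda$ if it has more than one maximizing label.

*Few ties.* Almost surely, no $\lambda$ has more than $k$ tied points of $\Pi$. Indeed, $k+1$ tied points give a consistent system of $k+1$ equations of the form $\lambda_is_i+q_i=\lambda_js_j+q_j$ in $k$ unknowns. One equation is implied by the others, so it holds at their minimum-norm solution. That solution depends only on the other $k$ points. Given $|\Pi|$, the points are i.i.d., so this has probability zero by Lemma 3.1. There are only finitely many choices of points and of label pairs.

*Vertices.* A point $\lambda$ is a minimizer exactly when $\tau$ belongs to

$$\partial G(\lambda)=\sum_{s\in\Pi}\operatorname{conv}\{s_je_j:j\text{ is a maximizer at }s\}+2\sum_jB_j\,\partial|\lambda_j|\,e_j.\tag{5}$$

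Since there are at most $k\le B$ ties, almost surely

$$|u_y-Z(\lambda)|\le3B\qquad\text{for all }\lambda\text{ and all }u\in\partial G(\lambda).\tag{6}$$

Call $\lambda$ a *vertex* if $\partial G(\lambda)$ has nonempty interior. If $u$ is in that interior, then $\lambda$ is the unique minimizer of $\lambda'\mapsto G(\lambda')-u\cdot\lambda'$. So the interiors belonging to distinct vertices are disjoint. Only finitely many polytopes occur in (5), and $\tau$ almost surely avoids their boundaries. Hence there are finitely many vertices, and almost surely every minimizer is a vertex. All sums over $\lambda$ below run over the vertices.

*Resampling.* Let $\varphi_j$ be the density of $\tau_j$, and define

$$W(\lambda)=\int_{\partial G(\lambda)}\prod_{j\ne y}\varphi_j(u_j)\,du.$$

A point of $\Pi$ in $C(\lambda)$ only translates (5) along $e_y$. Therefore $W(\lambda)$ does not depend on $\Pi\cap C(\lambda)$. Let $Z'$ be defined like $Z$, from an independent copy of $\Pi$. We claim that, for measurable $F\ge0$,

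$$\mathbb E\sum_\lambda W(\lambda)F(\lambda,Z(\lambda))=\mathbb E\sum_\lambda W(\lambda)F(\lambda,Z'(\lambda)).\tag{7}$$

For a finite set $I$, form $G$ with $I$ in place of $\Pi$, and let $\Lambda(I)$ be the finite set of its vertices at which every point of $I$ is tied. Untied points only translate (5). So the sum over the vertices of $G$ is the sum over $I\subseteq\Pi$ and $\lambda\in\Lambda(I)$ such that no point of $\Pi\setminus I$ is tied at $\lambda$.

Apply the Mecke equation. Inside the integral, $I$ and $\lambda$ are fixed and the configuration is $I\cup\Pi$. By Lemma 3.1, almost surely no point of $\Pi$ is tied at $\lambda$. The points of $I$ lie outside $C(\lambda)$. Thus $Z(\lambda)$ is a function of $\Pi\cap C(\lambda)$, while $W(\lambda)$ is a function of $\Pi\setminus C(\lambda)$. These are independent, so we may replace $Z$ by $Z'$. Applying the Mecke equation in reverse proves (7).

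*Total weight.* The function $e^{-|u_y-\tau_y^0|/B}\prod_{j\ne y}\varphi_j(u_j)$ has integral $2B$ over $\mathbb R^k$. If $|Z(\lambda)-z(\lambda)|<B$, then (6) gives $|u_y-\tau^0_y|\le(d(\lambda)+4)B$ on $\partial G(\lambda)$. Disjointness of the interiors, followed by (7) and (4), yields

$$2B\ge\mathbb E\sum_\lambda W(\lambda)e^{-d(\lambda)-4}\,\mathbb 1\big[|Z(\lambda)-z(\lambda)|<B\big]\ge\frac{e^{-4}}2\,\mathbb E\sum_\lambda W(\lambda)e^{-d(\lambda)}.\tag{8}$$

*Conclusion.* Given $\Pi$, a vertex $\lambda$ is a minimizer with probability at most $W(\lambda)/(2B)$. By (6), this probability is zero unless $|Z(\lambda)-\tau^0_y|\le4B$, which implies $|Z(\lambda)-z(\lambda)|\ge(d(\lambda)-4)B$. By (7) and (4), the probability in the lemma is at most

$$\frac1B\,\mathbb E\sum_{\lambda:\,d(\lambda)>10}W(\lambda)\,e^{-(d(\lambda)-4)x}.$$

For $d>10$ and $x\ge2$ we have $(d-4)x\ge x+d$. So (8) bounds this expression by $4e^4e^{-x}\le220e^{-x}$. ∎

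*Proof of Theorem 4.1.* By enlarging $C$, we may assume that $\eta+r$ is below a small universal constant. Then the Poisson count exceeds $n/2$ with probability at most $e^{-n/12}\le\delta/10$. We account for this event and analyze Step 2 with an unlimited supply of examples.

Condition on a first sample for which Lemma B.2 holds. Then $\hat p_{ay}$, $\tilde p_{ay}$ and $p_{ay}$ agree up to factors $1+O(\eta+r)$. In particular, $B_{ay}$ is within universal constant factors of $C_0rnp_{ay}$. Each $\Pi_a$ is a Poisson process with intensity $N\tilde\nu_a$.

Choose a map $\pi^a$ with $\|T_{\tilde\nu_a}(\pi^a)-\hat t_a\|_\infty=O(r)$. The sum $R_{ay}=\sum_{s\in\Pi_a}s_y\pi^a_y(s)$ has mean within $O(rnp_{ay})$ of $\tau^0_{ay}$. Put $x=L+10$, and note that

$$rnp_{ay}\ge\sqrt{np_{ay}L}+k,\qquad np_{ay}\ge L.$$

So for a large universal $C_0$, the numbers $B_{ay}/2$ satisfy (3), and $|\mathbb ER_{ay}-\tau^0_{ay}|\le B_{ay}/2$.

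By (4), except with probability $2mke^{-x}$, we have $|R_{ay}-\tau_{ay}|\le2B_{ay}$ for all $a$ and $y$. Bounding each maximum in (2) from below by its $\pi^a$-average then shows that the objective is bounded below. Being a linear program, (2) has a minimizer.

Lemma B.3 now applies to every $a$ and $y$, with total failure probability at most $220mke^{-x}$. Ties are null for every $\lambda$. Dividing the conclusion of the lemma by $N\tilde p_{ay}$ therefore gives

$$\|T_{\tilde\nu_a}(\hat h)-\hat t_a\|_\infty=O(r),$$

where $\hat h$ is viewed as a map of the score. The failure probabilities sum to less than $\delta$.

It remains to pass to the true TPRs. Let $\bar\nu_a=\mathbb P(\bar f_a(X)\in\cdot\,,A=a)$. Consider a classifier whose prediction probabilities $\pi$ depend only on $(f_A(X),\bar f_A(X),A)$. Its true TPRs and the TPRs induced by $f$ are, respectively,

$$\frac{\mathbb E[\bar f_a(X)_y\pi_y\mathbb 1[A=a]]}{p_{ay}}\qquad\text{and}\qquad\frac{\mathbb E[f_a(X)_y\pi_y\mathbb 1[A=a]]}{\tilde p_{ay}}.$$

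The numerators differ by at most $\eta p_{ay}$, and so do the denominators. Hence the ratios differ by at most $2\eta$. As $\pi$ varies, the two vectors range over $D(\bar\nu_a)$ and $D(\tilde\nu_a)$. For some $\kappa=O(\eta+r)$, we conclude that

$$\|\mathrm{TPR}_a(\hat h)-\hat t_a\|_\infty\le\kappa,\qquad d_H\big(D(\bar\nu_a),D(\hat\nu_a)\big)\le\kappa,\qquad\sum_{a,y}|\hat p_{ay}-p_{ay}|\le\kappa.$$

Thus $\hat h$ is $(\alpha+2\kappa)$-fair. Lemma B.1 for $(\bar\nu_a)$ gives $\mathcal U(\hat h)\le\bar{\mathcal U}+2\kappa\|v\|_\infty$. The same lemma for $(\hat\nu_a)$, whose value function we write as $\widehat{\mathrm{OPT}}$, gives

$$\bar{\mathcal U}\le\widehat{\mathrm{OPT}}(\alpha+2\kappa)+2\kappa\|v\|_\infty\le\widehat{\mathrm{OPT}}(\alpha)+4\kappa\|v\|_\infty\le\mathcal U(\hat h)+6\kappa\|v\|_\infty.\qquad∎$$

### B.3 The Lower Bound

*Proof of Theorem 4.2.* We first use discrete scores, and smooth them at the end.

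*Construction.* Let $J=\lfloor k/2\rfloor$, $M=(m-1)J$ and $\theta=20\varepsilon$. Each group $a\ge2$ has probability $2kp$, and group 1 has the rest. Set $\theta_{1j}=0$ for $j\in[J]$. Draw the $M$ parameters $\theta_{aj}$ with $a\ge2$ independently and uniformly from $\{0,\theta\}$.

Within group $a$, the inputs $x_j^\pm$ have probabilities $(1\pm\theta_{aj})/k$. The classes $(2j-1,2j)$ have probabilities $(3/4,1/4)$ at $x_j^+$ and $(1/4,3/4)$ at $x_j^-$. If $k$ is odd, one further input has probability $1/k$ and label $k$. The Bayes score does not depend on the parameters. Each $\mathbb P(Y=y\mid A=a)$ is within $\theta/(2k)$ of $1/k$, so all $p_{ay}>p$.

Suppose that $h$ predicts $2j-1$ at $(x_j^\pm,a)$ with probability $z^\pm$. Put $\phi(u)=3(1+u)/(4+2u)$ and $\chi(u)=(1+u)/(4-2u)$. Then

$$\begin{aligned}\mathrm{TPR}_a(h)_{2j-1}&=z^-+\phi(\theta_{aj})(z^+-z^-),\\ \mathrm{TPR}_a(h)_{2j-1}+\mathrm{TPR}_a(h)_{2j}&\le1+\big(\phi(\theta_{aj})-\chi(\theta_{aj})\big)(z^+-z^-).\end{aligned}\tag{9}$$

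For $0\le u\le1/2$, both $\phi(u)-3/4$ and $\chi(u)-1/4$ lie in $[u/4,u/2]$, and $0<\phi(u)-\chi(u)\le1/2$.

Let $t^0$ equal $3/4$ on the paired classes and 1 on the unpaired class, if there is one. The Bayes classifier is $(\theta/2)$-fair and has accuracy $\frac1k\sum_yt^0_y$. By Lemma B.1, a successful output $h$ satisfies

$$\Delta_{\mathrm{TPR}}(h)\le\varepsilon,\qquad\text{accuracy}(h)\ge\frac1k\sum_yt_y^0-\frac\theta2-\varepsilon.\tag{10}$$

*Success reveals most parameters.* Let $t=\mathrm{TPR}_1(h)$, which can be computed from $h$ alone. Under (10), the accuracy is at most $\frac1k\sum_yt_y+\varepsilon+\theta/2$. Hence

$$\sum_y(t^0_y-t_y)\le k(2\varepsilon+\theta)\le66J\varepsilon.$$

By (9), each pair contributes a nonnegative amount to this sum, and so does the unpaired class. For small $c$, at least $3J/4$ of the pairs therefore have $t_{2j-1}+t_{2j}\ge11/8$.

For such a pair and any $a\ge2$, fairness makes the corresponding sum on group $a$ at least $5/4$. So $z^+-z^-\ge1/2$ by (9). The values of $\mathrm{TPR}_a(h)_{2j-1}$ under $\theta_{aj}=0$ and under $\theta_{aj}=\theta$ then differ by at least $\theta/8>2\varepsilon$. Only the true one is within $\varepsilon$ of $t_{2j-1}$. Thus, whenever (10) holds, a decoder that sees only $h$ selects at least $3M/4$ parameters and identifies all of them correctly.

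*The sample does not reveal them.* The likelihood factorizes, so the parameters are independent given the sample. Let $\Lambda_{aj}$ be the log-likelihood ratio for $\theta_{aj}$. Each example contributes $\ln(1\pm\theta)$ to it with total probability $4p$, and contributes zero otherwise. With $\rho=4np\theta^2$, under either value of the parameter we have $|\mathbb E\Lambda_{aj}|\le\rho$ and $\operatorname{Var}\Lambda_{aj}\le4\rho$. So $\mathbb E|\Lambda_{aj}|\le\rho+2\sqrt\rho$.

Since $2M\ge\max\{2,mk/3\}$, we have $\ln(mk)\le3\ln(2M)$. For small $c$, Markov's inequality shows that, with probability at least $9/10$,

$$\frac1M\sum_{a\ge2,\,j}|\Lambda_{aj}|\le\frac3{32}\ln(2M).$$

Given the sample, any guess of $\theta_{aj}$ is wrong with probability at least $e^{-|\Lambda_{aj}|}/2$. On the event above, Jensen's inequality shows that over any set of at least $3M/4$ parameters, these probabilities sum to at least $\frac{3M}8(2M)^{-1/8}>\frac13$. By conditional independence, all the guesses are right with probability at most $e^{-1/3}$. Hence (10) holds with probability at most $1/10+e^{-1/3}<5/6$, averaged over the parameters. The same bound then holds for some fixed choice of them.

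*Smoothing.* Append to the input an independent uniform point $U\in\Delta_k$, and replace the Bayes score $s$ by $(1-\zeta)s+\zeta U$. Assumption 2.2 now holds, and the likelihood ratios for the parameters are unchanged. Averaging a classifier over $U$ gives a classifier for the discrete problem. As $\zeta\to0$, the TPRs and accuracies of the two differ by $o(1)$, uniformly over classifiers. By Lemma B.1, the best $0$-fair accuracy is still at least $\frac1k\sum_yt^0_y-\theta/2-o(1)$.

For small $\zeta$, all $p_{ay}\ge p$, and success with tolerance $\varepsilon/2$ on the smoothed problem implies (10) for the averaged classifier. Adjusting $c$ completes the proof. ∎
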